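\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pall}{p_{\mathrm{all}}}
\newcommand{\muall}{\mu_{\mathrm{all}}}
\newcommand{\hmuall}{\hat{\mu}_{\mathrm{all}}}
\newcommand{\tmuall}{\tilde{\mu}_{\mathrm{all}}}
\newcommand{\abae}{\textsc{ABae}}

\begin{document}
\title{A Short Proof: The Error Rate of Approximate Aggregation with Expensive Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider estimating the average of a statistic over the records that satisfy a costly predicate. The \abae{} algorithm of Kang et al.\ takes $N_1$ pilot draws from each of $K$ strata and uses them to allocate $N_2$ further draws. Their main theorem bounds its mean squared error by $O(N_1^{-1}+N_2^{-1}+N_1^{1/2}N_2^{-3/2})$, with high probability over the pilot, when $N_2=\omega(N_1^{3/4})$. We give a short, self-contained proof, based on one inequality that holds for every outcome of the pilot. It gives the stronger rate $O(N_1^{-1}+N_2^{-1})$ for all budgets, uniformly in the per-stratum match rates, both with high probability and in expectation over the pilot.
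\end{abstract}

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
Symbol & Meaning \\ \hline
$p_k$, $\pall$ & chance that a draw from stratum $k$ matches, and $\sum_k p_k$ \\
$X_k$, $\mu_k$, $\sigma_k^2$ & value of a match from stratum $k$, with its mean and variance \\
$s$ & $\min_k\sigma_k$ \\
$N_1$, $N_2$ & Stage 1 budget of one stratum, and Stage 2 budget of all strata \\
$\hat T_k$, $n_k$ & share of $N_2$ given to stratum $k$, and $\lceil N_2\hat T_k\rceil$ \\
$B_k^{(1)}$, $B_k^{(2)}$ & numbers of matches from stratum $k$ in the two stages \\
$\eps$ & largest error of a Stage 1 moment, capped at $1$ \\
$\|Z\|$ & $\E[Z^2\mid\text{Stage 1}]^{1/2}$
\end{tabular}
\caption{Symbols used below.}
\end{table}

\section{Setup}

We work in the model of \citet{report}. A dataset is divided into $K$ strata of equal size, and records are drawn independently. A draw from stratum $k$ satisfies the predicate, or \emph{matches}, with probability $p_k$. The value of a match is distributed as $X_k$, with mean $\mu_k$ and variance $\sigma_k^2$. The target is
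\[
\muall=\frac{1}{\pall}\sum_{k=1}^K p_k\mu_k,\qquad\text{where }\pall=\sum_{k=1}^K p_k .
\]
There are three assumptions.
\begin{enumerate}
\item[(A1)] The values are subgaussian: $\E\exp(X_k^2/M^2)\le2$ for a constant $M$ and all $k$.
\item[(A2)] $\pall\ge c$ for a constant $c>0$.
\item[(A3)] $s=\min_k\sigma_k>0$.
\end{enumerate}
Assumption (A3) is stated in the conference version \citep[Section 4.1]{vldb} and left implicit in \citet{report}. Section~\ref{sec:bigo} shows that it is needed. Individual $p_k$ may be arbitrarily small and may vary with the budgets. If $p_k=0$, let $X_k$ be any variable obeying the assumptions.

Dividing all values by $M$ divides the target and the estimate by $M$ and leaves the allocation unchanged. We therefore take $M=1$. Jensen's inequality then gives
\begin{equation}\label{eq:scale}
\mu_k^2+\sigma_k^2=\E X_k^2\le\ln2<3/4 .
\end{equation}

\section{Algorithm}

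Algorithm~\ref{alg} is \abae{} in the form that \citet{report} analyze: the weights come from Stage 1 and the means from Stage 2. Their printed pseudocode also includes the Stage 1 matches in the means, and has an option to compute the weights from both stages. Section~\ref{sec:reuse} covers both of those variants.

\begin{algorithm}[htbp]
\caption{\abae{} without sample reuse.}\label{alg}
\begin{algorithmic}[1]
\State Take $N_1$ draws from each stratum $k$, obtaining $B_k^{(1)}$ matches. \Comment{Stage 1}
\State $\hat p_k\gets B_k^{(1)}/N_1$
\State $\hat\sigma_k^2\gets$ unbiased sample variance of these matches, or $0$ if $B_k^{(1)}<2$
\State $\hat T_k\gets\sqrt{\hat p_k}\,\hat\sigma_k\big/\sum_i\sqrt{\hat p_i}\,\hat\sigma_i$, or $1/K$ if the denominator is $0$
\State Take $n_k=\lceil N_2\hat T_k\rceil$ new draws from each stratum $k$, obtaining $B_k^{(2)}$ matches. \Comment{Stage 2}
\State $\hat\mu_k\gets$ mean of the new matches, or $0$ if $B_k^{(2)}=0$
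\State \Return $\hmuall=\sum_k\hat p_k\hat\mu_k\big/\sum_k\hat p_k$, or $0$ if the denominator is $0$
\end{algorithmic}
\end{algorithm}

\section{Analysis}

Write $\|Z\|=\E[Z^2\mid\text{Stage 1}]^{1/2}$. Theorem 1 of \citet{report} states that, if $N_2=\omega(N_1^{3/4})$, then outside a Stage 1 event of arbitrarily small probability $\delta$,
\begin{equation}\label{eq:old}
\|\hmuall-\muall\|^2=O\big(N_1^{-1}+N_2^{-1}+N_1^{1/2}N_2^{-3/2}\big).
\end{equation}
We prove this without the last term and without the condition on $N_2$.

The original proof has nine lemmas. They control the estimated rates, weights, variances and allocations one at a time, along with the match counts in both stages. We know of no other proof of \eqref{eq:old}, and the streaming analogue of \citet{inquest} follows the same outline. We keep two ideas of Kang et al.: conditioning on Stage 1 and on the match counts, and setting aside the strata with small $p_k$. The savings come from three changes.
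\begin{enumerate}
\item We summarize Stage 1 by one additive error $\eps$, of order $N_1^{-1/2}$, and put the cutoff for small $p_k$ at order $\eps$ instead of $N_1^{-1}$. A stratum below the cutoff costs only $O(\eps^2)$. Above it, a crude lower bound on $\hat T_k$ is enough.
\item We average exactly over the Stage 2 match count. No tail bound or separate estimate for empty samples is needed in Stage 2.
\item We expand the error so that the only denominator is the constant $\pall$. The normalized weights then need no analysis.
\end{enumerate}
The two textbook facts that we use are proved in the Appendix.

\subsection{Big-O Convention}\label{sec:bigo}

Implied constants depend only on $K$ and on the constants in (A1)--(A3). The bounds hold for all $N_1,N_2\ge1$, all $p_1,\dots,p_K$ satisfying (A2), and all $\delta\in(0,1/2]$.

We display the dependence on $\delta$. Although \citet{report} declare their constants independent of $\delta$, their proof absorbs factors of $\ln(1/\delta)$, and \eqref{eq:old} must be read with $\delta$ fixed. To see this, take $K=2$, $p_1=1$ and $p_2=1/2$. Before rescaling, let $X_1=\pm1$ and $X_2=3\pm\sigma_2$ with fair signs, so that $\muall=1$. With probability $2^{-N_1}$ we have $\hat p_2=0$. The output then has Stage 2 mean zero, so $\|\hmuall-\muall\|\ge1$. Taking $\delta=2^{-N_1-1}$ and $N_2=N_1$ shows that a factor of order $\ln(1/\delta)$ is unavoidable.

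The same example with $\sigma_2=0$ explains (A3). With probability at least $1-2^{1-N_1}$, stratum 2 gets no draws in Stage 2, and again the output has mean zero.

\subsection{Stage 1}

Let $X_{k,1},X_{k,2},\dots$ be the Stage 1 matches from stratum $k$. For $j=0,1,2$, define
\[
m_{k,j}=\frac1{N_1}\sum_{i=1}^{B_k^{(1)}}(X_{k,i}-\mu_k)^j,
\qquad\text{and let}\qquad
\eps=\min\Big\{1,\ \max_{k,j}|m_{k,j}-\E m_{k,j}|\Big\}.
\]
The three expectations are $p_k$, $0$ and $p_k\sigma_k^2$. Since $m_{k,0}=\hat p_k\in[0,1]$, we always have $|\hat p_k-p_k|\le\eps$.

\begin{lemma}[$\eps$ Upper Bound]\label{lem:eps}
For every $t\ge0$, \ $P(\eps>t)\le6K\exp(-N_1t^2/240)$.
\end{lemma}
\begin{proof}
We may assume $t<1$. Each $m_{k,j}$ is the average of $N_1$ independent copies of $Y=I\cdot(X_k-\mu_k)^j$, where $I$ is Bernoulli$(p_k)$ and independent of $X_k$. By \eqref{eq:scale}, $|Y-\E Y|\le2+(X_k-\mu_k)^2\le4+2X_k^2$, so $\E e^{|Y-\E Y|/2}\le2e^2<15$. Apply Bernstein's inequality (Lemma~\ref{lem:bern}) to each of the $3K$ averages.
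\end{proof}

\begin{lemma}[$\hat T_k$ Lower Bound]\label{lem:T}
If $p_k\sigma_k^2>4\eps$, then $\hat T_k\ge\sqrt{p_k}\,\sigma_k/(2K)$.
\end{lemma}
\begin{proof}
The hypothesis forces $\eps<1/4$, so every moment is within $\eps$ of its expectation. In a stratum $i$ with $b\ge1$ matches, the usual formula for the sample variance reads
\begin{equation}\label{eq:var}
(1-1/b)\,\hat p_i\hat\sigma_i^2=m_{i,2}-m_{i,1}^2/m_{i,0}.
\end{equation}
Since $\hat\sigma_i=0$ unless $b\ge2$, every stratum satisfies $\hat p_i\hat\sigma_i^2\le2m_{i,2}\le2(3/4+\eps)\le2$.

In stratum $k$ we have $m_{k,0}\ge p_k-\eps>\eps$. So there is at least one match, and $m_{k,1}^2/m_{k,0}\le\eps$. Now \eqref{eq:var} gives $\hat p_k\hat\sigma_k^2\ge p_k\sigma_k^2-2\eps>p_k\sigma_k^2/2$. Thus $\hat T_k$ has numerator at least $\sqrt{p_k}\,\sigma_k/\sqrt2$ and denominator at most $K\sqrt2$.
\end{proof}

\subsection{Stage 2}

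Once Stage 1 is fixed, $B_k^{(2)}$ is Binomial$(n_k,p_k)$. Given this count, the matches are independent copies of $X_k$.

\begin{lemma}[$\hat\mu_k$ Error Bound]\label{lem:mu}
For every outcome of Stage 1, and with $2/0=\infty$,
\[
\|\hat\mu_k\|\le1
\qquad\text{and}\qquad
\|\hat\mu_k-\mu_k\|^2\le\min\Big\{1,\ \frac{2}{p_k\hat T_kN_2}\Big\}.
\]
\end{lemma}
\begin{proof}
Condition also on $B_k^{(2)}=b$. For $b\ge1$, the estimate $\hat\mu_k$ has second moment $\mu_k^2+\sigma_k^2/b$ and mean squared error $\sigma_k^2/b$. For $b=0$, these are $0$ and $\mu_k^2$. By \eqref{eq:scale}, in both cases the first is at most $1$ and the second is at most $\min\{1,2/(b+1)\}$. Average over $b$ using Lemma~\ref{lem:bin} and $n_k\ge\hat T_kN_2$.
\end{proof}

This way of bounding an average over a possibly empty sample is standard for partitioning estimates in regression \citep[Chapter 4]{gyorfi}.

\subsection{Final Result}

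\begin{theorem}\label{thm:main}
Assume (A1)--(A3), with $M=1$. For all $N_1,N_2\ge1$ and every outcome of Stage 1,
\begin{equation}\label{eq:main}
\|\hmuall-\muall\|\le\frac{K}{\pall}\left(\frac{6\eps}{s^2}+2\sqrt{\frac{K}{sN_2}}\right).
\end{equation}
Consequently, with probability at least $1-\delta$ over Stage 1,
\begin{equation}\label{eq:hp}
\E\big[(\hmuall-\muall)^2\mid\textup{Stage 1}\big]=O\left(\frac{\ln(1/\delta)}{N_1}+\frac1{N_2}\right),
\end{equation}
which implies \eqref{eq:old}. Averaged over both stages, $\E[(\hmuall-\muall)^2]=O(N_1^{-1}+N_2^{-1})$.
\end{theorem}
\begin{proof}
The output satisfies $\sum_k\hat p_k(\hat\mu_k-\hmuall)=0$, even when every $\hat p_k$ is zero. This gives the following variant of the usual ratio estimator identity \citep[Chapter 6]{cochran}:
\begin{equation}\label{eq:id}
\pall(\hmuall-\muall)=\sum_{k=1}^Kp_k(\hat\mu_k-\mu_k)+\sum_{k=1}^K(\hat p_k-p_k)(\hat\mu_k-\hmuall).
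\end{equation}
Fix Stage 1. Then $\hmuall$ is either zero or a convex combination of the $\hat\mu_k$ with fixed weights, so $\|\hmuall\|\le1$ by Lemma~\ref{lem:mu}. Each term of the second sum therefore has norm at most $2\eps$. For the first sum, Lemmas~\ref{lem:T} and~\ref{lem:mu} give
\begin{align*}
p_k\|\hat\mu_k-\mu_k\|&\le p_k\le\frac{4\eps}{s^2}
&&\text{if }p_k\sigma_k^2\le4\eps,\\
p_k^2\|\hat\mu_k-\mu_k\|^2&\le\frac{2p_k}{\hat T_kN_2}\le\frac{4K\sqrt{p_k}}{\sigma_kN_2}\le\frac{4K}{sN_2}
&&\text{if }p_k\sigma_k^2>4\eps.
\end{align*}
Since $s\le1$, the triangle inequality yields \eqref{eq:main}.

By Lemma~\ref{lem:eps}, $\eps^2\le240\ln(6K/\delta)/N_1$ with probability at least $1-\delta$, and $\E\eps^2=\int_0^\infty P(\eps^2>u)\,du\le1440K/N_1$. The other two claims follow on squaring \eqref{eq:main}.
\end{proof}

In particular, dividing a total budget $N=KN_1+N_2$ between the stages in fixed positive proportions gives mean squared error $O(1/N)$. This is the rate of the optimal allocation for known $p_k$ and $\sigma_k$ \citep[Proposition 3.1]{report}.

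\subsection{Sample Reuse}\label{sec:reuse}

Identity \eqref{eq:id} also handles the variants that reuse the pilot, including Corollary 4.1 of \citet{report}. Let $\tilde\mu_k$ be the mean of the matches from both stages in stratum $k$. Let $\tilde p_k$ be either $\hat p_k$ or $(B_k^{(1)}+B_k^{(2)})/(N_1+n_k)$, and put $\tmuall=\sum_k\tilde p_k\tilde\mu_k/\sum_k\tilde p_k$. Empty means and $0/0$ are again $0$. Here the pilot supplies enough data by itself, so neither Lemma~\ref{lem:T} nor (A3) is needed.

\begin{corollary}
Assume (A1) and (A2). With probability at least $1-\delta$ over Stage 1,
\[
\|\tmuall-\muall\|^2=O\big(\ln^2(1/\delta)/N_1\big).
\]
In particular, \eqref{eq:old} holds for both variants.
\end{corollary}
\begin{proof}
Let $d_k=|m_{k,1}|/\hat p_k$ be the error of the Stage 1 mean, with $d_k=0$ if $\hat p_k=0$. Put $R=1+\max_kd_k$. Let $\|\cdot\|_*$ be the $L^2$ norm given Stage 1 and all the counts $B_k^{(2)}$. We use the inequality $\sqrt b/(a+b)\le a^{-1/2}$, valid for $a>0$ and $b\ge0$. When $\hat p_k>0$, it gives
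\[
\|\tilde\mu_k-\mu_k\|_*\le d_k+\big(B_k^{(1)}\big)^{-1/2}\le R .
\]
When $\hat p_k=0$, we have $\tilde\mu_k=\hat\mu_k$, and the left side is at most $1$ as in Lemma~\ref{lem:mu}. Also $|m_{k,1}|\le\eps R$, since $|m_{k,1}|$ is at most $\eps$ if $\eps<1$ and is always at most $R$. Using $p_k\le\hat p_k+\eps$, we obtain
\[
p_k\|\tilde\mu_k-\mu_k\|\le2\eps R+N_1^{-1/2}.
\]
The counts determine the weights, so $\|\tilde\mu_k\|_*$ and $\|\tmuall\|_*$ are both at most $2R$. Hence
\[
\|(\tilde p_k-p_k)(\tilde\mu_k-\tmuall)\|\le4R\,\|\tilde p_k-p_k\|
\le4R\Big(\eps+\frac{\sqrt{n_k}}{N_1+n_k}\Big)\le4R\big(\eps+N_1^{-1/2}\big).
\]
Identity \eqref{eq:id}, with tildes in place of hats, now gives $\pall\|\tmuall-\muall\|\le6KR(\eps+N_1^{-1/2})$.

By convexity, the mean $\bar X$ of any fixed positive number of copies of $X_k$ satisfies $\E e^{\bar X^2}\le2$. Conditioning on $B_k^{(1)}$, Markov's inequality and a union bound give $R\le2+\sqrt{\ln(4K/\delta)}$ with probability at least $1-\delta/2$. Apply Lemma~\ref{lem:eps} with failure probability $\delta/2$ to finish.
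\end{proof}

\section{Appendix}

\begin{lemma}[{Bernstein's inequality; see \citealp[Section 2.8]{vershynin}}]\label{lem:bern}
Let $\bar W$ be the average of $n$ independent copies of $W$, where $\E W=0$ and $\E e^{|W|/2}\le15$. For $0\le t\le1$,
\[
P(|\bar W|>t)\le2\exp(-nt^2/240).
\]
\end{lemma}
\begin{proof}
For $|\lambda|\le1/2$, the exponential series gives $\E e^{\lambda W}\le1+4\lambda^2\,\E e^{|W|/2}\le e^{60\lambda^2}$. Apply Markov's inequality to $e^{\lambda n\bar W}$ with $\lambda=\pm t/120$.
\end{proof}

\begin{lemma}[\citealp{chao}]\label{lem:bin}
If $B$ is Binomial$(n,p)$ with $n\ge0$ and $p>0$, then $\E\frac1{B+1}\le\frac1{(n+1)p}$.
\end{lemma}
\begin{proof}
Since $\frac{n+1}{b+1}\binom nb=\binom{n+1}{b+1}$, we have
\[
(n+1)p\;\E\frac1{B+1}=\sum_{b=0}^n\binom{n+1}{b+1}p^{b+1}(1-p)^{n-b}=1-(1-p)^{n+1}\le1.\qedhere
\]
\end{proof}

\end{document}
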